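# Counting the optimal refocusing pulses of the Bloch equation

Claude

*Autonomous unpublished manuscript*

We count the global minimizers of an optimal control problem from magnetic resonance imaging. A real pulse of duration $T$ is to refocus the frequency band $(-\omega,\omega)$ of an ensemble of Bloch equations with constant gradient and without relaxation. The objective consists of a tracking term for the slice profile and the pulse energy, whose weight is fixed below an explicit threshold.

Without control constraints, the number of global minimizers always has the form $2^k$ or $3\cdot 2^k$, and it equals $2^{\omega T/(2\pi)+O(\log^2T)}$ as $T\to\infty$. Unless the zero pulse is optimal, an even or odd minimizer exists if and only if this number is 2 or 6. Any fixed positive amplitude bound leaves the optimal value unchanged for large $T$, and $2^{\omega T/(2\pi)+o(T)}$ global minimizers remain. Each gives rise to a local minimizer when an $L^1$ term with a sufficiently small, $T$-dependent weight is added.

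**Keywords:** Optimal control, Bloch equations, nonconvex optimization, symmetry breaking, nonlinear Fourier transform, root flipping

## 1. Introduction

We study the optimal control problem

$$\min_{u\in U_{\rm ad}}\ J_\beta(u):=\frac12\int_\Omega\big(|b(\xi)|^2-\chi(\xi)\big)^2\,d\xi+\frac\alpha2\|u\|_{L^2(I)}^2+\beta\|u\|_{L^1(I)}.\tag{OC}$$

Here $u$ is a real radio-frequency pulse on $I=(-T/2,T/2)$ with $|u|\le u_{\max}$, and $\chi$ is the indicator function of the slice $S=(-\omega,\omega)\subset\Omega$. The function $b=b(u)$ is the Cayley–Klein parameter of the Bloch equation at the final time. The precise setting is given in Section 2.

Mannel and Rund [7, Section 5.3] use a discretization of (OC) to test a semismooth quasi-Newton method. Their trust-region runs end in twelve stationary points, which form three groups of four under change of sign and time reversal. In particular, their best pulse is not symmetric in time. This raises the question of how many optimal pulses there are, and whether the loss of symmetry is an accident of the parameters. We show for $\beta=0$ that the binary logarithm of their number is asymptotic to half the time-bandwidth product $\omega T/\pi$, and that symmetry is lost for all large $T$.

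Several of our ingredients are classical. The Shinnar–Le Roux transform [10] parametrizes discrete pulses by pairs of polynomials. Its continuous counterpart and a formula for the pulse energy come from inverse scattering, cf. [3] and [6, Theorems 1.5.1 and 1.7.1]. It is known from filter design that passing from $b$ to $|b|^2$ can produce a convex problem [15]. Reflecting zeros of $b$ preserves $|b|$. This *root flipping* is used to reduce the peak amplitude by numerical search [12, 13], with the rule of thumb that the number of available zeros is comparable to the time-bandwidth product. Spreading a pulse by a frequency-dependent delay is also established practice [11].

The closest work on global optimality is [8, 14]. Ong et al. [8] relax minimum-energy pulse design to a semidefinite program and observe numerically that the relaxation is almost always tight. Wang, Dong and Lin [14] describe all global minimizers of a related problem in quantum signal processing through root choices, for a prescribed polynomial that is matched exactly. In (OC) the target is not attainable, and the zeros to be flipped belong to the solution of an infinite-dimensional variational problem. We are not aware of earlier theorems on their number or multiplicity, or on the number of optimal pulses that respect an amplitude bound.

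The main contributions are

- an alternation argument showing that the optimal profile has finitely many non-real zeros, all simple off the imaginary axis, which yields an exact count and a criterion for symmetry breaking;
- the asymptotic number of these zeros, with error $O(\log^2T)$;
- a proof that no fixed positive amplitude bound changes the exponential growth rate of the number of optimal pulses.

Section 2 states the setting and the results. Section 3 describes the optimal pulses and Section 4 counts them. Section 5 treats control constraints and sparsity, and Section 6 concludes. Appendix A proves the facts on the Cayley–Klein parameters in the form that we need.

## 2. Problem setting and main results

### 2.1. Problem setting

Let $\mathbb C_+$ be the open upper half-plane, $H^2$ its Hardy space, and $F^*(z):=\overline{F(\bar z)}$. If $F(\xi)=\int\check F(t)e^{i\xi t}dt$, then we call $\check F$ the *kernel* of $F$ and its support the *spectrum* of $F$. Constants have spectrum $\{0\}$. We denote by $PW$ the space of complex $L^2$ functions with spectrum in $\bar I$. These are the entire functions of exponential type at most $T/2$ that are square integrable on $\mathbb R$.

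We use standard facts on entire functions and Hardy spaces from [2, 4]. In particular, if $F$ has type at most $\tau$ and $|F|\le1$ on $\mathbb R$, then

$$|F(z)|\le e^{\tau|\operatorname{Im}z|}\qquad\text{and}\qquad|F'(z)|\le\tau e^{\tau|\operatorname{Im}z|}.\tag{1}$$

For a real pulse $u\in L^2(t_0,t_1)$ and $z\in\mathbb C$ let $\Psi(t)$ solve

$$\partial_t\Psi=u(t)X(t)\Psi,\qquad X(t):=\begin{pmatrix}0&-e^{-izt}\\ e^{izt}&0\end{pmatrix},\qquad\Psi(t_0)=\mathrm{Id}.$$

This is the Bloch equation in the spin domain, with the free precession factored out. The final value has the form

$$\Psi_u=\begin{pmatrix}a^*&-b^*\\ b&a\end{pmatrix},\qquad aa^*+bb^*=1,$$

which defines entire functions $a$ and $b$. In (OC) we take $(t_0,t_1)=I$, $\Omega=(-\omega_1,\omega_1)$, $\beta\ge0$, and $U_{\rm ad}=\{u\in L^2(I):|u|\le u_{\max}\}$ with $u_{\max}\in(0,\infty]$. Up to constant scalings and a time shift, this is the problem [7, (26)–(28)] before discretization.

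### 2.2. Assumptions and main results

**Assumption 1.** *The parameters $0<\omega<\omega_1<\infty$ and $0<\alpha<4\pi$ are fixed.*

Let $\mathcal M(T)$ be the set of global minimizers of (OC) for $\beta=0$ and $u_{\max}=\infty$, and let $N(T)$ be its cardinality. Zeros are always counted with multiplicity.

**Theorem 2.1.** *Let Assumption 1 hold and let $T>0$. Then either $\mathcal M(T)=\{0\}$, or the following statements are true.*

1) *All elements of $\mathcal M(T)$ have the same profile $P=bb^*$. It has a finite number $m=m(T)$ of zeros in $\mathbb C_+$. At most two of them lie on the imaginary axis, and all others are simple.*
2) *$N(T)$ equals $2^k$ or $3\cdot2^k$ for some $k\ge1$, and $2^{m/2+1}\le N(T)\le2^{m/2+2}$.*
3) *$\mathcal M(T)$ contains an even or an odd function if and only if $N(T)\in\{2,6\}$.*

**Theorem 2.2.** *Let Assumption 1 hold. There is $C>0$ such that, for all sufficiently large $T$, we have $\mathcal M(T)\ne\{0\}$ and*

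$$\frac{\omega T}\pi-C\log^2T\le m(T)\le\frac{\omega T}\pi+C\log T.$$

*Hence $\log_2N(T)=\frac{\omega T}{2\pi}+O(\log^2T)$, and for large $T$ no element of $\mathcal M(T)$ is even or odd.*

The next two results concern the nonsmooth parts of (OC).

**Theorem 2.3.** *Let Assumption 1 hold, let $\beta=0$, and fix $u_{\max}\in(0,\infty]$. For all sufficiently large $T$ the set of global minimizers of (OC) is $\mathcal M(T)\cap U_{\rm ad}$, and*

$$\log_2\#\big(\mathcal M(T)\cap U_{\rm ad}\big)=\frac{\omega T}{2\pi}+o(T).$$

*If $u_{\max}\ge4\omega_1/\alpha$, then $\mathcal M(T)\subset U_{\rm ad}$ for every $T$.*

**Corollary 2.4.** *Let Assumption 1 hold and fix $u_{\max}\in(0,\infty]$. For every sufficiently large $T$ there is $\beta_0(T)>0$ such that, for $0\le\beta\le\beta_0(T)$, problem (OC) has at least $\#(\mathcal M(T)\cap U_{\rm ad})$ local minimizers in $L^2(I)$, and none of its global minimizers is even or odd.*

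**Remark 1.** For $\alpha\ge4\pi$ the integrand in (3) below is strictly increasing in $x$, so the zero pulse is the only minimizer. The experiments in [7] use one fixed duration, active bounds and $\beta>0$. Our results give a mechanism for multiple asymmetric solutions, but they do not predict the particular numbers reported there.

## 3. Structure of the optimal pulses

### 3.1. Reduction to a convex problem

We call $(a,b)$ an *admissible pair* for $[t_0,t_1]$ if $aa^*+bb^*=1$ and if $a-1$ and $b$ have real $L^2$ kernels supported in $[0,t_1-t_0]$ and $[t_0,t_1]$, respectively. The following lemma is an $L^2$ version of known results [3, 6, 10]. It is proved in Appendix A.

**Lemma 3.1.**

1) *The map $u\mapsto(a,b)$ is a bijection from the real space $L^2(t_0,t_1)$ onto the admissible pairs. The pulses $-u$ and $u(-\,\cdot)$ have the pairs $(a,-b)$ and $(a,b^*)$.*
2) *We have $a(iy)=1-\|u\|_2^2/y+o(1/y)$ as $y\to\infty$. With the sum taken over the finitely many zeros $\mu$ of $a$ in $\mathbb C_+$,*
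$$\|u\|_2^2=-\frac1{2\pi}\int_{\mathbb R}\log(1-|b|^2)\,d\xi+2\sum_\mu\operatorname{Im}\mu.\tag{2}$$
3) *If $b\in PW$ has a real kernel and $\max_{\mathbb R}|b|<1$, then there is exactly one $a$ without zeros in $\overline{\mathbb C_+}$ such that $(a,b)$ is admissible for $\bar I$. It is the outer function with modulus $(1-|b|^2)^{1/2}$ and limit 1 at infinity.*

Set $\kappa:=\alpha/(4\pi)\in(0,1)$ and $p:=1-\sqrt\kappa$. Let $\mathcal B$ consist of the entire functions of type at most $T$ that are real and integrable on $\mathbb R$. On $\mathcal P:=\{P\in\mathcal B:0\le P\le1\text{ on }\mathbb R\}$ define

$$\Phi(P):=\int_{\mathbb R}f(\xi,P(\xi))\,d\xi,\qquad f(\xi,x):=\tfrac12 1_\Omega(\xi)(x-\chi(\xi))^2-\kappa\log(1-x).\tag{3}$$

By (2),

$$J_0(u)=\Phi(bb^*)+\alpha\sum_\mu\operatorname{Im}\mu.\tag{4}$$

**Lemma 3.2.** *$\Phi$ has a unique minimizer $P\in\mathcal P$. It is even and satisfies $\max_{\mathbb R}P<1$ and*

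$$\kappa\int_{\mathbb R}\frac P{1-P}\le\int_\Omega(\chi-P)P\le\frac\omega2.\tag{5}$$

*Proof.* Since $\Phi\ge\kappa\|\cdot\|_1$, existence follows from (1), Montel's theorem and Fatou's lemma. Strict convexity gives uniqueness, hence evenness. The convex function $\vartheta\mapsto\Phi(\vartheta P)$ on $[0,1]$ is minimal at 1. Thus its derivative $\int_\Omega(\vartheta P-\chi)P+\kappa\int P/(1-\vartheta P)$ is nonpositive for $\vartheta<1$, and monotone convergence yields (5). A real zero of $1-P$ would make the left side of (5) infinite. As $P$ vanishes at infinity, $\max P<1$. □

From now on $P$ denotes this minimizer. The function

$$g:=1_\Omega(P-\chi)+\frac\kappa{1-P}$$

is bounded. It satisfies $g\ge\kappa$ outside $S$, and on $S$ it has the sign of $P-p$. Optimality implies

$$\int gh\ge0\qquad\text{whenever }h\in\mathcal B\text{ and }P+\delta h\ge0\text{ on }\mathbb R\text{ for small }\delta>0.\tag{6}$$

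If $b,\phi\in PW$ and $bb^*=P$, then $|b+\delta\phi|^2\in\mathcal P$ for all small $\delta\in\mathbb C$. Since $PW$ is invariant under $*$, we also obtain

$$\int gb\phi=0\qquad\text{for all such }b\text{ and }\phi.\tag{7}$$

### 3.2. The zeros of the optimal profile

The next proof adapts the alternation counts of equiripple filter design, cf. [9], to the least-squares problem at hand.

**Lemma 3.3.** *Let $P\ne0$. Then $P$ has type exactly $T$ and finitely many non-real zeros, and $P'$ has at most one zero in $\mathbb C_+$.*

*Proof.* The function $g$ changes sign at a finite and even number $d$ of points, all in $\bar S$. Let $q$ be the monic polynomial with simple zeros at these points. Then $qg>0$ almost everywhere.

If the type of $P$ were less than $T$, then $h=-qP\cdot(\sin(\delta\xi)/\xi)^d$ would belong to $\mathcal B$ for small $\delta>0$. It satisfies $|h|\le CP$ and $\int gh<0$, contradicting (6).

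Next let $\Pi$ be a monic polynomial such that $\Pi\ge0$ on $\mathbb R$, $P/\Pi$ is entire, and all real zeros of $\Pi$ lie in $S$. Suppose that $\deg\Pi\ge d$. Then $h=-qP/\Pi$ belongs to $\mathcal B$. Near a real zero of $\Pi$ we have $P<p$, hence $q<0$ and $h\ge0$. Away from these zeros, $|h|\le CP$. Again $\int gh<0$ contradicts (6). Therefore $\deg\Pi\le d-2$. If $P$ has $m$ zeros in $\mathbb C_+$ and $2n$ zeros in $S$, it follows that $m$ is finite and $2(m+n)\le d-2$. Consequently, $P-p$ changes sign at least $2(m+n)$ times in the open interval $S$.

Since $P$ is even and of exponential type, it is the locally uniform limit of its Hadamard partial products $P_l=cz^{2j}\prod_{i\le l}(1-z^2/z_i^2)$. For large $l$ the real polynomial $P_l$ contains all non-real zeros of $P$ and all zeros in $S$. Its other zeros are $\nu$ points in $[\omega,\infty)$ and their negatives, so $\deg P_l=2(m+n+\nu)$. Also, $P_l-p$ has at least $2(m+n)$ zeros in $S$. By Rolle's theorem the number of real zeros of $P_l'$ is at least

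$$2(m+n)-1+2(\nu-1)=\deg P_l'-2.$$

Thus $P_l'$ has at most one zero in $\mathbb C_+$. By Hurwitz's theorem the same holds for $P'$. □

*Proof of Theorem 2.1.* If $P=0$, then (4) and (2) give $\mathcal M(T)=\{0\}$. Let $P\ne0$. The zeros of $P'$ are symmetric under $z\mapsto-\bar z$, so the possible zero in $\mathbb C_+$ lies on the imaginary axis. Hence the zeros of $P$ off the axes are simple. Rolle's theorem for $y\mapsto P(iy)$ shows that $P$ has $m_0\le2$ zeros on the positive imaginary axis. We write $m=2m_1+m_0$.

Let $\lambda_j=x_j+iy_j$, $1\le j\le m$, be the zeros in $\mathbb C_+$ and let $\Lambda:=\prod_j(z-\lambda_j)$. The real zeros of $P$ have even order, so

$$P=b_0^2\,\Lambda\Lambda^*,$$

where $b_0$ is real entire, even or odd, and has only real zeros. By Lemma 3.3, $b_0$ has type exactly $T/2$ along both halves of the imaginary axis. We have $b_0Q\in PW$ for all polynomials $Q$ with $\deg Q\le m$.

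Let $b\in PW$ satisfy $bb^*=P$. By Hadamard's theorem, $b=e^{i\vartheta+i\tau z}b_0Q$ with real $\vartheta,\tau$ and a monic polynomial $Q$ such that $QQ^*=\Lambda\Lambda^*$. The type of this function is $T/2+|\tau|$, whence $\tau=0$. The kernel of $b$ is real if and only if $b$ is real on the imaginary axis. This requires the zeros of $Q$ to be symmetric under $z\mapsto-\bar z$, and then it holds for exactly two values of $e^{i\vartheta}$.

Each of the $m_1$ pairs $\{\lambda_j,-\bar\lambda_j\}$ leaves two choices for $Q$. The imaginary axis contributes 1, 2, 4 or 3 choices, according to whether its upper half carries no zero, one simple zero, two simple zeros or one double zero. By (4) and Lemma 3.1, the resulting functions $b$ correspond bijectively to the elements of $\mathcal M(T)$, and the associated $a$ has no zeros in $\overline{\mathbb C_+}$. Thus $N(T)$ equals $2^{m_1+1}$ times 1, 2, 4 or 3. This proves 1) and 2).

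A pulse in $\mathcal M(T)$ is even or odd if and only if $b^*=\pm b$, that is, $Q=Q^*$. Such a $Q$ exists precisely if $m=0$, or if $m=2$ with a double zero. These are the cases $N(T)=2$ and $N(T)=6$. □

**Lemma 3.4.** *Every $u\in\mathcal M(T)$ is Lipschitz continuous on $\bar I$, with $|u|\le4\omega_1/\alpha$ and $|u'|\le2\omega_1^2/\alpha$.*

*Proof.* The derivative of $\Psi_u$ in direction $v$ is $\int v(t)\Psi_uY(t)\,dt$, where $Y=\Psi(t)^{-1}X(t)\Psi(t)$. For real $z=\xi$ the matrices $\Psi(t)$ and $Y$ are unitary, and $\partial_tY=\Psi^{-1}(\partial_tX)\Psi$ has norm $|\xi|$. Stationarity gives

$$\alpha u(t)=-\int_\Omega(P-\chi)\,2\operatorname{Re}\big(\bar b\,[\Psi_uY(t)]_{21}\big)\,d\xi,$$

from which both bounds follow. □

## 4. The number of non-real zeros

In this section $T$ is large. The constants $c,C>0$ depend only on $\omega,\omega_1,\alpha$ and may change from line to line.

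### 4.1. Distance to the ideal profile

The pointwise minimizer of $f(\xi,\cdot)$ is $p\chi(\xi)$. The excess $E(\xi):=f(\xi,P(\xi))-f(\xi,p\chi(\xi))$ satisfies $E\ge\frac12(P-p)^2$ on $S$ and $E\ge\kappa P$ outside $S$.

**Lemma 4.1.**

1) *We have $\int_{\mathbb R}E\le C/T$ and $\int_{|\xi-\omega|\le1/T}E\ge c/T$. In particular, $P\neq0$, $\|P-p\chi\|_2^2\le C/T$, and $P\to p\chi$ in $L^1$ as $T\to\infty$.*
2) *For every $K\ge1$ the number of zeros of $P$ with $|\operatorname{Re}z|\le\omega$ and $|\operatorname{Im}z|\le K/T$ is bounded independently of $T$.*

*Proof.* 1) Convolve $p\chi$ with the probability density proportional to $(\sin(T\xi/4)/\xi)^4$. The result belongs to $\mathcal P$, has values in $[0,p]$, and has $L^1$ distance $O(1/T)$ from $p\chi$. Since $f(\xi,\cdot)$ is uniformly Lipschitz on $[0,p]$, the upper bound follows. For the lower bound we use $|P'|\le T$. If $P(\omega)\ge p/2$, then $P\ge p/4$ on $(\omega,\omega+\frac p{4T})$. Otherwise $p-P\ge p/4$ on $(\omega-\frac p{4T},\omega)$.

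2) The entire functions $F$ with $|F(\zeta)|\le e^{|\operatorname{Im}\zeta|}$ and a zero in $[0,1]+i[-K,K]$ form a compact family. On it, $\int_0^1|F-p|^2$ has a positive minimum $c_K$. By rescaling, the real part of each zero in question lies in a subinterval of $\bar S$ of length $1/T$ on which $\int(P-p)^2\ge c_K/T$. In view of 1), these real parts are covered by a bounded number of intervals of length $1/T$.

Moreover, $\{P<p/2\}\cap S$ has measure at most $C/T$. So each of these intervals is within distance $C/T$ of a point where $P\ge p/2$. Jensen's formula about that point and (1) bound the number of zeros in question over the interval. □

### 4.2. The upper bound

The last step of the following proof is Landau's trace argument [5].

**Lemma 4.2.** *We have $m\le\omega T/\pi+C\log T$.*

*Proof.* The space $V:=\{b_0Q:\deg Q\le m\}\subset PW$ has dimension $m+1$. For $\phi\in V$ we have $|\phi|^2\le C_\phi P$, so (6) applies to $\pm|\phi|^2$. Thus $\int g|\phi|^2=0$, and therefore

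$$\kappa\int_{\mathbb R\setminus S}|\phi|^2\le\int g_-|\phi|^2,\qquad\text{where }g_-:=\max(-g,0)\le2\chi|P-p|.$$

Choose an orthonormal basis $(\phi_j)$ of $V$ that diagonalizes the form $\int_{\mathbb R\setminus S}|\phi|^2$, with eigenvalues $\nu_j$. Bessel's inequality in $PW$ gives $\sum_j|\phi_j(\xi)|^2\le T/(2\pi)$. Hence

$$\kappa^2\sum_j\nu_j^2\le\sum_j\|g_-\phi_j\|_2^2\le\frac T{2\pi}\|g_-\|_2^2\le C.$$

So all but a bounded number of the $\nu_j$ are at most $1/2$. By the min-max principle, the compression $\mathsf S$ to $PW$ of multiplication by $\chi$ has at least $m-C$ eigenvalues in $[\frac12,1]$. The number of such eigenvalues is at most

$$\operatorname{tr}\mathsf S+2\operatorname{tr}(\mathsf S-\mathsf S^2)=\frac{\omega T}\pi+2\int_S\int_{\mathbb R\setminus S}\frac{\sin^2(T(\xi-\eta)/2)}{\pi^2(\xi-\eta)^2}\,d\eta\,d\xi\le\frac{\omega T}\pi+C\log T.\qquad\square$$

### 4.3. The lower bound

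We have to exclude that $P$ is exponentially small outside $S$ and places an excess of its zeros there. The factor $b_\circ:=b_0\Lambda^*$ has no zeros in $\mathbb C_+$ and satisfies $|b_\circ^*|\le|b_\circ|$ there. By (1),

$$H(z):=\tfrac T2\operatorname{Im}z-\log|b_\circ(z)|$$

is a nonnegative harmonic function on $\mathbb C_+$. It is symmetric about the imaginary axis.

**Lemma 4.3.** *We have $H(\omega+iy)\le C\log T$ for $1/T\le y\le1$.*

*Proof.* **Step 1.** We show that $W(z):=\int\frac{gP'}{\xi-z}\,d\xi$ satisfies

$$|W(z)|\le CT^2e^{-H(z)/3}\qquad\text{for }2/T\le y:=\operatorname{Im}z\le1.\tag{8}$$

Let $b\in\{b_\circ,b_\circ^*\}$ and $\phi\in PW$. The function $\xi\mapsto\big(\phi(\xi)-\phi(z)e^{-iT(\xi-z)/2}\big)/(\xi-z)$ belongs to $PW$, so (7) yields

$$\Big|\int\frac{gb\phi}{\xi-z}\,d\xi\Big|\le|\phi(z)|e^{-Ty/2}\int\frac{|gb|}{|\xi-z|}\,d\xi\le CT|\phi(z)|e^{-Ty/2}.$$

In the last step we used $|gb|\le2\sqrt P+\kappa P/(1-P)$ and (5). As $P'=b_\circ^*b_\circ'+b_\circ(b_\circ^*)'$, we need this estimate for $\phi=b_\circ'$ and $\phi=(b_\circ^*)'$. On the disc of radius $1/T$ about $z$, Harnack's inequality gives $H\ge H(z)/3$. Cauchy's estimate therefore yields $|\phi(z)|\le CTe^{Ty/2-H(z)/3}$ in both cases, and (8) follows.

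**Step 2.** Let $\rho$ be the multiple of $(\xi^2-\omega^2)(\xi^2-\omega_1^2)$ with $\rho'(\omega)=1$. For $0<y\le1$ put

$$k_y(\xi):=\frac{\rho(\xi)}{1+\zeta^6},\qquad\zeta:=\frac{\xi-\omega}y.$$

The function $E$ is smooth except for jumps at the zeros of $\rho$, and $E'=gP'$ away from them. Hence $\int Ek_y'=-\int gP'k_y$. The rational function $k_y$ vanishes at infinity. Its poles $\omega+y\zeta_l$, where $\zeta_l^6=-1$, are simple and have bounded residues, and $|\operatorname{Im}\zeta_l|\ge\frac12$. Partial fractions, $W(\bar z)=\overline{W(z)}$, (8) and Harnack's inequality give

$$\Big|\int Ek_y'\Big|\le CT^2e^{-cH(\omega+iy)}\qquad\text{for }4/T\le y\le1.\tag{9}$$

**Step 3.** Direct differentiation shows, uniformly in $0<y\le1$, that $|k_y'|\le C(1+|\zeta|)^{-3}$ and that $k_y'\ge\frac12$ for $|\zeta|\le\delta$, with a fixed $\delta\in(0,\frac14]$. The negative parts of $k_y'$, summed over all dyadic $y\le1$, are thus uniformly bounded on $\mathbb R$. By Lemma 4.1,

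$$\sum_{y\text{ dyadic}}\int E\,(k_y')_-\le\frac CT,\qquad\text{whereas}\qquad\int E\,(k_y')_+\ge\frac cT\quad\text{for }\frac1{\delta T}\le y\le1.$$

So $\int Ek_y'\ge c/(2T)$ for all but a bounded number of dyadic $y\in[\frac1{\delta T},1]$. For these $y$ the claim follows from (9). Every $y\in[1/T,1]$ is within a bounded ratio of one of them, and Harnack's inequality finishes the proof. □

We introduce

$$\psi_j(\xi):=\frac{y_j}{|\xi-\lambda_j|^2},\qquad\theta_j:=\int_S\psi_j\in(0,\pi).$$

Note that $\theta_j$ is the angle under which $S$ is seen from $\lambda_j$.

*Proof of Theorem 2.2.* By Lemma 4.1 there is $\xi_0\in(\omega-C/T,\omega)$ with $P(\xi_0)\ge p/2$. By (1) we have $|b_\circ|\ge c$, and thus $|\nabla H|\le CT$, on $\xi_0+i(0,c/T]$. Lemma 4.3, Harnack's inequality and the bound $|\nabla H|\le2H/\operatorname{Im}z$ give $|\nabla H(z)|\le C\log T/\operatorname{Im}z$ on $\xi_0+i[c/T,1]$ and on $[-\xi_0,\xi_0]+i$.

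The flux of $\nabla H$ through the boundary of the rectangle $[-\xi_0,\xi_0]+i[\eta,1]$ vanishes. Using the symmetry of $H$, we obtain

$$\Big|\int_{-\xi_0}^{\xi_0}\partial_yH(\xi+i\eta)\,d\xi\Big|\le C\log^2T\qquad\text{for }0<\eta<1.$$

As $\eta\to0$, this integral tends to $T\xi_0-\pi n_0-\sum_j\int_{-\xi_0}^{\xi_0}\psi_j$. Here $n_0$ is the number of zeros of $b_0$ in $(-\xi_0,\xi_0)$, which is bounded by Lemma 4.1. Therefore

$$\pi m\ge\sum_j\theta_j\ge\omega T-C\log^2T.\tag{10}$$

Together with Lemma 4.2 and Theorem 2.1 this proves all assertions. □

## 5. Control constraints and sparsity

We flip the zeros at random with a small bias that depends on the frequency. Different frequencies are then delayed by different multiples of $T$, and we show that this forces the amplitude to zero. Throughout this section

$$\sigma(\xi):=\frac\epsilon{1+\xi^2},\qquad0<|\epsilon|<1,$$

with $\epsilon$ fixed, and limits are taken as $T\to\infty$.

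### 5.1. Optimal pulses with a prescribed delay

**Lemma 5.1.** *There are $\eta_T\to0$ such that at least $\big(2/(1+|\epsilon|)\big)^{m_1}$ pulses in $\mathcal M(T)$ satisfy*

$$\big\|b'-\tfrac{iT}2\sigma b\big\|_2\le\eta_TT.\tag{11}$$

*Proof.* Lemma 4.2 and (10) give $\sum_j(\pi-\theta_j)\le C\log^2T$. We have $\pi-\theta_j\ge c\min(1,y_j)$, and $\theta_j\le\pi/2$ if $|x_j|>\omega$. Together with Lemma 4.1 2) this shows that, if $K_T\to\infty$ slowly enough, all but $o(T)$ of the zeros satisfy

$$0<|x_j|\le\omega\qquad\text{and}\qquad K_T/T\le y_j\le T^{-1/2}.$$

We call these zeros *regular*. For them, $\|\psi_j\|_2^2=\pi/(2y_j)=o(T)$ uniformly.

If the non-real zeros of a factor $b$ are $x_j+is_jy_j$ with signs $s_j$, then almost everywhere on $\mathbb R$

$$\frac{b'}b=\frac{P'}{2P}+i\tau,\qquad\tau:=\sum_js_j\psi_j.$$

Let $\Sigma:=\sum_j\psi_j$. For $b=b_\circ$ we have $\tau=-\Sigma$, so (1) and Plancherel's theorem give

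$$\sqrt P\,\Sigma\le\frac T2\qquad\text{and}\qquad\int\frac{P'^2}{4P}+\int P\Sigma^2\le\frac{T^2}4\int P.\tag{12}$$

Moreover, $\int P\to2p\omega$, and by (10) and Lemma 4.1,

$$\int P\Sigma\ge\sum_{j\text{ regular}}\big(p\theta_j-\|P-p\chi\|_2\|\psi_j\|_2\big)\ge p\omega T-o(T).$$

It follows that

$$\int\frac{P'^2}{4P}+\int P\Big(\Sigma-\frac T2\Big)^2\le\frac{T^2}2\int P-T\int P\Sigma\le o(T^2).\tag{13}$$

Now choose independently, for each of the $m_1$ pairs $\{\lambda_j,-\bar\lambda_j\}$, a common sign $s_j$ with mean $\sigma(x_j)$. On the imaginary axis take $s_j=-1$. Splitting into variance and bias, and using $|\mathbb E\tau-\sigma\Sigma|\le2\Sigma$ with (12), we get

$$\mathbb E\int P(\tau-\sigma\Sigma)^2\le\sum_j\Big(2\int P\psi_j^2+T\int|\mathbb Es_j-\sigma|\,\psi_j\Big).$$

Every summand is $O(T)$ by (12). For regular zeros it is uniformly $o(T)$, because $\sigma$ is bounded and Lipschitz and $y_j\le T^{-1/2}$. So the sum is $o(T^2)$. With (13) we obtain $\mathbb E\|b'-\frac{iT}2\sigma b\|_2^2=o(T^2)$.

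By Markov's inequality, (11) holds with probability at least $\frac12$ for suitable $\eta_T\to0$. Each sign pattern has probability at most $((1+|\epsilon|)/2)^{m_1}$ and yields two pulses. Different patterns yield different pulses because the flipped zeros are simple. □

### 5.2. From delay to small amplitude

The relation between $u$ and $b$ is nonlinear. We pass from one to the other by an entropy inequality in the spirit of [1]. Pulses are extended by zero. For $F\in L^2$ we write $F=F_{<t}+F_{>t}$ for the parts with kernels supported to the left and to the right of $t$.

**Lemma 5.2.** *Let $u\in L^2(I)$ be such that $a$ has no zeros in $\overline{\mathbb C_+}$, and let $r:=b/a$. Then, for every $t\in\mathbb R$,*

$$\int_{-\infty}^tu^2\le\frac1{2\pi}\int_{\mathbb R}\log\big(1+|r_{<t}|^2\big).$$

*Proof.* Let $u_1,u_2$ be the parts of $u$ before and after $t$, with pairs $(a_1,b_1)$ and $(a_2,b_2)$. From $\Psi_{u_2}=\Psi_u\Psi_{u_1}^{-1}$ we get $a_2=aa_1^*+bb_1^*$. Hence, on $\mathbb R$,

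$$G:=a_1^*+b_1^*r_{<t}=\frac{a_2}a-\big(e^{izt}b_1^*\big)\big(e^{-izt}r_{>t}\big).$$

Both factors in parentheses belong to $H^2$, so they are $o(y^{-1/2})$ at $z=iy$. The first is also bounded. Thus $G-1\in H^2$, and Lemma 3.1 2) gives $G(iy)=1+\|u_1\|_2^2/y+o(1/y)$.

On $\mathbb R$ we have $|G|^2\le1+|r_{<t}|^2$ by the Cauchy–Schwarz inequality. Since $\log|G|$ is majorized by the Poisson integral of its boundary values,

$$\log|G(iy)|\le\frac1{2\pi y}\int\log\big(1+|r_{<t}|^2\big).$$

Multiply by $y$ and let $y\to\infty$. □

**Lemma 5.3.** *If pulses $u\in\mathcal M(T)$ satisfy (11) along a sequence $T\to\infty$, then $\|u\|_\infty\to0$.*

*Proof.* **Step 1: The limit of $a$.** Lemma 4.1 and the definition of $E$ show that $\log(1-P)\to\chi\log(1-p)$ in $L^1$. By (2),

$$\|u\|_2^2\to\gamma|S|,\qquad\gamma:=-\frac{\log(1-p)}{2\pi}.$$

By Kolmogorov's weak type inequality, the conjugate functions of $\log(1-P)$ converge in measure. Hence the outer functions $a$ converge in measure to a function $a_\infty$ with $|a_\infty|^2=1-p\chi$. From (5) and $\kappa=(1-p)^2$ we get

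$$\limsup\|\sqrt P/a\|_2^2\le\frac{2\omega p}{1-p}=\|\sqrt p\,\chi/a_\infty\|_2^2.$$

Convergence in measure and this bound imply $\sqrt P/a\to\sqrt p\,\chi/a_\infty$ in $L^2$. Since also $\sqrt P\to\sqrt p\,\chi$ in $L^2$, we conclude that $\|r-b/a_\infty\|_2\to0$.

**Step 2: Localization in time.** Let $\Theta'=T\sigma/2$. By (11), $\|(e^{-i\Theta}b)'\|_2=o(T)$. For fixed $\vartheta\in\mathbb R$ this gives

$$\|b(\cdot+2\vartheta/T)-e^{i\vartheta\sigma}b\|_2\to0.$$

Fix a bounded measurable function $\varphi$ and let $F:=\varphi b$. Using $P\to p\chi$ in $L^1$ and the continuity of translations in $L^1_{\rm loc}$, we obtain

$$2\pi\int e^{2i\vartheta t/T}|\check F(t)|^2dt=\int F(\xi+2\vartheta/T)\overline{F(\xi)}\,d\xi\to p\int_Se^{i\vartheta\sigma}|\varphi|^2.$$

By Lévy's continuity theorem, the image of $2\pi|\check F|^2dt$ under $t\mapsto2t/T$ converges weakly to the image of $p\chi|\varphi|^2d\xi$ under $\sigma$. The limit has no atoms.

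Let $t_T$ satisfy $2t_T/T\to s\in\mathbb R$, and put $D:=\{\sigma<s\}$. Taking $\varphi=1_D/a_\infty$ and $\varphi=(1-1_D)/a_\infty$, and using Step 1, we find that $(1_Dr)_{>t_T}$ and $((1-1_D)r)_{<t_T}$ tend to zero in $L^2$. Thus $\|r_{<t_T}-1_Dr\|_2\to0$. Since $1+|r|^2=1/(1-P)$ and $\|r\|_2$ is bounded, Lemma 5.2 yields the first of the inequalities

$$\limsup\int_{-\infty}^{t_T}u^2\le\gamma\,|S\cap\{\sigma<s\}|,\qquad\limsup\int_{t_T}^\infty u^2\le\gamma\,|S\cap\{\sigma>s\}|.\tag{14}$$

The second follows by time reversal, which replaces $b$ by $b^*$ and $\sigma$ by $-\sigma$.

**Step 3: Conclusion.** Let $t_T\in\bar I$ maximize $|u|$. Passing to subsequences, we may assume that $2t_T/T$ converges. Apply the first inequality in (14) to $t_T+1$ and the second to $t_T-1$, add them, and subtract $\|u\|_2^2\to\gamma|S|$. This gives $\int_{t_T-1}^{t_T+1}u^2\to0$. The uniform Lipschitz bound of Lemma 3.4 now implies $u(t_T)\to0$. □

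*Proof of Theorem 2.3.* Fix $\epsilon\in(0,1)$. By Lemma 5.3, for large $T$ all pulses provided by Lemma 5.1 belong to $U_{\rm ad}$. So the constrained and unconstrained optimal values agree, and the set of constrained minimizers is $\mathcal M(T)\cap U_{\rm ad}$. Moreover,

$$m_1\big(1-\log_2(1+\epsilon)\big)\le\log_2\#\big(\mathcal M(T)\cap U_{\rm ad}\big)\le\log_2N(T).$$

Since $m_1=m/2+O(1)$ and $\epsilon$ is arbitrary, the asymptotic formula follows from Theorem 2.2. The last assertion is contained in Lemma 3.4. □

### 5.3. The sparsity term

*Proof of Corollary 2.4.* Fix $T$ so large that Theorems 2.2 and 2.3 apply. The series (15) below shows that $u\mapsto b(\xi)$ is weakly sequentially continuous on $L^2(I)$. By dominated convergence, so is the tracking term. Hence $J_\beta$ is weakly sequentially lower semicontinuous.

Surround the finitely many elements of $\mathcal M(T)\cap U_{\rm ad}$ by disjoint closed balls. Let $u_\beta$ minimize $J_\beta$ on the intersection of $U_{\rm ad}$ with the ball about one such element $\bar u$. Then

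$$J_0(\bar u)\le J_0(u_\beta)\le J_\beta(\bar u)\to J_0(\bar u)\qquad\text{as }\beta\to0.$$

Every weak limit point of $u_\beta$ is thus a minimizer of $J_0$ in that ball, so it equals $\bar u$. The norms converge as well, whence $u_\beta\to\bar u$ strongly. For small $\beta$, $u_\beta$ lies in the interior of the ball and is a local minimizer of (OC).

The same argument shows that global minimizers of $J_\beta$ approach $\mathcal M(T)$ strongly as $\beta\to0$. This finite set has positive distance from the even and the odd functions. □

## 6. Conclusions

Under Assumption 1 and for $\beta=0$, the optimal slice profile of a long refocusing pulse is unique, but it is realized by $2^{\omega T/(2\pi)+o(T)}$ different pulses under any fixed amplitude bound. None of them is even or odd, so imposing either symmetry excludes every global minimizer. We have not determined whether the error $\log^2T$ in Theorem 2.2 is of the true order. The number of local minimizers for fixed $\beta>0$ as $T\to\infty$ also remains open.

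## A. Proof of Lemma 3.1

**The direct problem.** Picard iteration gives $b=\sum_{n\text{ odd}}I_n$ and $a=1+\sum_{n\ge2\text{ even}}I_n$, where

$$I_n(z)=(-1)^{\lfloor n/2\rfloor}\int_{s_1>\dots>s_n}u(s_1)\cdots u(s_n)\,e^{iz(s_1-s_2+s_3-\cdots)}\,ds.\tag{15}$$

By Minkowski's inequality, $\|\check I_n\|_2\le\|u\|_2\|u\|_1^{n-1}/(n-1)!$. The alternating sums lie in $[t_0,t_1]$ for odd $n$ and in $[0,t_1-t_0]$ for even $n$. Hence $(a,b)$ is admissible, and the two symmetries can be read off from (15). Furthermore, $-yI_2(iy)\to\|u\|_2^2$ and $|I_{2k}(iy)|\le(\|u\|_2^2/y)^k$. This gives the expansion of $a(iy)$.

The function $a$ is entire and tends to 1 at infinity in $\overline{\mathbb C_+}$. It is therefore a finite Blaschke product times an outer function, and

$$-\log|a(iy)|=-\frac1{2\pi}\int\frac{y\log(1-|b|^2)}{\xi^2+y^2}\,d\xi+\sum_\mu\log\Big|\frac{iy-\bar\mu}{iy-\mu}\Big|.$$

Multiplying by $y$ and letting $y\to\infty$ proves (2).

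**The inverse problem.** Let $(a,b)$ be admissible for $[t_0,t_1]$, and let $\Psi$ be the associated matrix. On $\mathbb R$ we have $|a-1|^2+|b|^2=2\operatorname{Re}(1-a)$, so Poisson's formula gives

$$R^2:=\frac1{2\pi}\big(\|a-1\|_2^2+\|b\|_2^2\big)=\lim_{y\to\infty}y\big(1-a(iy)\big).\tag{16}$$

Let $0<\delta\le t_1-t_0$, and let $v\in L^2(t_1-\delta,t_1)$ have the pair $(a_v,b_v)$. The entries of $\Psi_v^{-1}\Psi$ define a pair $(\tilde a,\tilde b)$ with compact spectra, and

$$\tilde b=b-b_v-b_v(a^*-1)+(a_v^*-1)b$$

has spectrum in $[t_0-\delta,t_1]$. The kernel of $\tilde b$ vanishes on $(t_1-\delta,t_1)$ if and only if $v=\check b+\mathcal R(v)$ there, where $\mathcal R(v)$ is the kernel of

$$-\big(b_v-I_1(v)\big)-b_v(a^*-1)+(a_v^*-1)b.$$

We have $\mathcal R(0)=0$. By (15), Young's inequality and the bound $\|\cdot\|_1\le\sqrt\delta\,\|\cdot\|_2$ on intervals of length $\delta$, the Lipschitz constant of $\mathcal R$ on the ball $\|v\|_2\le R+1$ is $O(\sqrt\delta)$. So for small $\delta$, depending only on an upper bound for $R$, there is exactly one solution $v$ in this ball.

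We claim that $(\tilde a,\tilde b)$ is then admissible for $[t_0,t_1-\delta]$. Uniqueness for Volterra equations gives the following cancellation rule. If $A-1$ has an integrable kernel supported in $[0,\infty)$, $F$ has compact spectrum, and $AF$ has spectrum in $[\tau,\infty)$, then $F$ has spectrum in $[\tau,\infty)$. We apply this rule successively to the identities

$$a_v\tilde a=a+b_v\tilde b^*,\qquad a\tilde b=b\tilde a-b_v,\qquad\tilde a\tilde a^*=1-\tilde b\tilde b^*.$$

They show in turn that the spectra of $\tilde a$, $\tilde b$ and $\tilde a^*$ lie in $[0,\infty)$, $[t_0,\infty)$ and $[-(t_1-\delta-t_0),\infty)$. This proves the claim.

In the first identity, $b_v\tilde b^*$ is a product of two $H^2$ functions, so it is $o(1/y)$ at $iy$. By (16), the new pair satisfies $\tilde R^2=R^2-\|v\|_2^2\le R^2$. We can therefore repeat the construction with the same bound on $\delta$ and exhaust the interval in finitely many steps. This proves surjectivity. Any pulse with the pair $(a,b)$ has norm $R$, and its restriction to the last subinterval solves the fixed-point equation. Induction gives injectivity.

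**The outer complement.** In the situation of 3), $L:=\log(1-|b|^2)$ is even and belongs to $L^1\cap L^\infty$. Set $a:=\exp(L_{>0})$. Then $|a|^2=1-|b|^2$ on $\mathbb R$, both $a$ and $1/a$ are bounded in $\mathbb C_+$, and $a-1$ and $1/a-1$ belong to $H^2$ with real kernels. The identity $\bar a=(1-|b|^2)/a$ shows that $\bar a$ has spectrum in $[-T,\infty)$. Hence $a$ has spectrum in $[0,T]$, and $(a,b)$ is admissible. Uniqueness holds because an outer function with limit 1 at infinity is determined by its modulus. □
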